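# On the Capacity of Spectrally Normalized Sigmoidal Networks: Superpolynomial in the Input Dimension, Polynomial in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider PAC learning of feedforward tanh (equivalently, logistic) networks on the unit ball of $\mathbb R^d$. Their smoothness is measured by the Lipschitz bound obtained by multiplying the spectral norms of the weight matrices. This bound gives a sample size that is independent of the architecture but exponential in $d$. We show that, although the units are analytic, it gives no polynomial or quasi-polynomial sample size. For large $d$, networks of unrestricted size whose weight matrices all have norm at most one interpolate arbitrary values in $[-1/12,1/12]$ on a fixed set of $2^{d^{1/(8\log\log d)}}$ points. Polylogarithmic depth suffices if only the product of the norms is bounded by one.

In contrast, for width $D$, input included, and a fixed product of norms, the capacity at fixed margin is $O(D^3\log D)$ regardless of the depth. At margin $1/12$ and product one it is $\Omega(D^2)$. If pseudorandom functions with polynomial-size formulas resist quasi-polynomial time attacks, then no quasi-polynomial time algorithm learns the signs of unit-norm networks under all distributions, even at margin $1/12$.

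## 1 Introduction

One of the oldest ways to analyze a neural network is to retain nothing but its smoothness. Rao and Protopopescu [14] computed a Lipschitz constant from the weights of a sigmoidal network. They concluded that the nearest neighbor rule and local averaging, both computable in linear time, PAC approximate the best network. The argument ignores the number of units and extends to more layers, but its sample size is exponential in the input dimension $d$. They left for future work sample size lower bounds and a more precise relation between smoothness and capacity for specific classes.

For deep networks and the Euclidean metric, the corresponding constant is the product of the spectral norms of the layers. The generic bound for Lipschitz functions is again exponential in $d$ [10]. The polynomial bounds of Bartlett, Foster and Telgarsky [6], Neyshabur, Bhojanapalli and Srebro [13], and Daniely and Granot [9] grow with the depth, and also with the width or with further matrix norms. So does the recent bound of Shamir [15], which sums products of stable ranks over the layers. The lower bounds in [10, 16] are only linear in the width.

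There are reasons to expect much more from smooth units. Vardi, Shamir and Srebro [16] showed that spectral norms alone give dimension-free sample sizes for one hidden layer of sufficiently smooth units, and for deeper networks with power activations. Moreover, a norm-constrained network with monotone units must be linear if it preserves the norm of its gradient [2]. A sigmoid attains its largest slope at a single point, so all nonlinear processing weakens the signal. One may therefore hope that a fixed Lipschitz bound allows only a fixed amount of such processing, and hence a capacity polynomial in $d$.

We show that this is false, and that it is the width which controls the capacity. We obtain three results.

(i) At margin $1/12$, networks with all spectral norms at most one have capacity at least $2^{d^{1/(8\log\log d)}}$ for large $d$. Under a worst-case distribution, every estimator needs that many examples up to a factor of two, even with exact function values. The capacity exceeds every quasi-polynomial in $d$ even when the depth is at most $d$.

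(ii) For width $D$ and a fixed product of norms, the capacity at fixed margin is $O(D^3\log D)$ at every depth. At margin $1/12$ and product one it is $\Omega(D^2)$.

(iii) Under a cryptographic assumption, no quasi-polynomial time algorithm learns the signs of unit-norm networks at margin $1/12$.

For this class we know of no earlier superpolynomial lower bound, and of no earlier polynomial upper bound that is free of the depth.

The lower bounds rest on the observation that a sigmoid can serve as an almost lossless switch. It disturbs a small signal at a cost of fourth order, while it acts as a wall for a large one. A slowly turning wall carries a vector along with little loss, which is the Zeno effect familiar from quantum measurement [1]. We combine this switch with the multilinear code used in interactive proofs [3]. The result is a subnetwork that essentially squares the dimension spanned by its inputs, with a small error independent of that dimension.

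The paper is organized as follows. Section 2 contains the preliminaries. The lower bounds and the computational result are proved in Section 3. Networks of bounded width are treated in Section 4.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. Standard basis vectors are denoted by $e_\omega$ and concatenation by $\oplus$. Logarithms are to base 2, and $c,C$ are positive absolute constants.

A *network* of depth $L$ computes
$$f(x)=a^Th_L+a_0,\qquad h_0=x,\qquad h_j=\tanh(W_jh_{j-1}+b_j).$$
Its *width* is the largest dimension of $h_0,\dots,h_L$. Its *Lipschitz bound* is
$$k(f)=|a|\prod_{j=1}^L\|W_j\|.$$
It is *normalized* if $|a|\le1$ and $\|W_j\|\le1$ for all $j$. Since $1/(1+e^{-\gamma z})=(1+\tanh(\gamma z/2))/2$, logistic networks give the same functions, with a factor $\gamma/4$ per layer in the Lipschitz bound.

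The *capacity* $\mathrm{cap}_\epsilon(\mathcal F)$ is the largest $N$ for which there are $x_1,\dots,x_N\in\mathbb B$ such that every $\sigma\in\{\pm1\}^N$ admits an $f\in\mathcal F$ with $\sigma_if(x_i)\ge\epsilon$ for all $i$. It is at most the fat-shattering index. A learner receives $n$ pairs $(X_i,f(X_i))$, with $X_i$ iid according to an unknown $P_X$ on $\mathbb B$. The error of its estimator $g$ is $I(g)=\int|g-f|\,dP_X$.

A *limiter of scale $s>0$* is an odd 1-Lipschitz function $\phi$ such that
$$\frac{z}{\sqrt{1+z^2/s^2}}\le\phi(z)\le\frac{z}{\sqrt{1+2z^2/(3s^2)}},\qquad z\ge0.\tag{2.1}$$
The identity is the limiter of scale $\infty$.

**Lemma 2.1** *If $s^2=B/q$ for positive integers $B,q$, then $s\tanh(z/s)$ and $\sqrt B\tanh^{\circ q}(z/\sqrt B)$ are limiters of scale $s$, where $\tanh^{\circ q}$ is the $q$-fold iterate. Every limiter of scale $s$ satisfies, for all real $y,z$,*
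$$|\phi(z)|\le2s,\qquad|z-\phi(z)|\le\frac{|z|^3}{2s^2},$$
$$(\phi(z)-y)^2\le(z-y)^2+y^4/s^2.\tag{2.2}$$

**Proof:** For $z\ne0$ we have
$$2/3\le\coth^2z-z^{-2}\le1.\tag{2.3}$$
The upper bound is $\sinh^2z\ge z^2$. The lower bound is $(3-z^2)\sinh^2z\le3z^2$, which holds because successive nonzero Taylor coefficients of $\sinh^2z$ have ratio at most $1/3$. Iterating and rescaling (2.3) gives (2.1) for both functions.

The first two inequalities follow from (2.1). For (2.2), assume by symmetry that $z\ge0$. Then
$$(\phi(z)-y)^2-(z-y)^2=(z-\phi(z))(2y-z-\phi(z))\le\frac{z^3(2y-z)_+}{2s^2}\le\frac{27y^4}{32s^2}.\qquad\square$$

A *circuit* is a composition of linear maps of norm at most one and of *stages*. A stage applies to each coordinate a limiter of a prescribed scale. The width of a circuit is the largest dimension occurring in it. We say that a circuit $G$ *takes $u$ to $v$ within $\eta$* if $|G(u)-v|\le\eta$ for every choice of limiters with the prescribed scales. We use two rules.

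- Circuits are 1-Lipschitz and fix the origin. In particular, errors add under composition.
- Suppose that $G$ takes $u_i$ to $v_i$ within $\eta$ for $i\le M$. Then $M$ parallel copies of $G$, with their scales divided by $\sqrt M$, take $M^{-1/2}\bigoplus u_i$ to $M^{-1/2}\bigoplus v_i$ within $\eta$.

A vector is *balanced* if half of its entries are $1$ and half are $-1$. For a finite set $\Omega$, Sylvester's Hadamard matrices provide mutually orthogonal balanced vectors $(H_\omega)_{\omega\in\Omega}$ of dimension at most $2|\Omega|$. The next lemma turns a circuit into a network with scalar output.

**Lemma 2.2** *Let $G$ have $S$ stages and width $D_0$. Let $q,K$ be positive integers such that $qs^2$ is an integer and $s^2\le K$ for every finite scale $s$, with $K\ge1000S$ if an infinite scale occurs. Let $A$ be a matrix with $m$ rows and $\|A\|\le\sqrt m$. Then there are*

*(a) a normalized network of depth $qS+m$ and width at most $\max(qKD_0,m)$, and*

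*(b) a network of depth $S+1$ and Lipschitz bound at most one,*

*each of which has the following property. If $G$ takes $x\in\mathbb B$ to $v$ within $1/200$, then*
$$f(x)\ge1/12\ \text{ if }Av=0,\qquad f(x)\le-1/12\ \text{ if }Av\text{ is balanced}.$$
*Moreover, $f(x)$ depends continuously on $A$.*

**Proof:** Replace each infinite scale by $\sqrt K$. On the unit ball this changes a stage by at most $1/(2K)$, and the circuit by at most $1/2000$.

For (a), implement a limiter with $s^2=B/q$ as follows. Copy $z/\sqrt B$ into $B$ units, apply $q$ tanh layers connected by identity matrices, and sum the results with weights $1/\sqrt B$. Copying is an isometry and summing is its transpose. Adjacent linear maps are merged.

Follow the circuit by
$$v\mapsto\frac1m\sum_{i=1}^m\phi\big(1+(Av)_i\big)-0.615,\tag{2.4}$$
where $\phi(z)=\sqrt m\tanh^{\circ m}(z/\sqrt m)$ has scale one. This uses the matrix $A/\sqrt m$, a bias, $m$ layers, and a unit output vector. In particular, (2.4) is 1-Lipschitz.

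By (2.1), its value is at least $2^{-1/2}-0.615>0.092$ if $Av=0$. It is at most $\sqrt{3/11}-0.615<-0.092$ if $Av$ is balanced. Finally, $0.092-1/200-1/2000>1/12$.

For (b), replace each run of $q$ layers by one layer, multiplying its input by $\sqrt q$ and dividing its output by $\sqrt q$. This implements $s\tanh(z/s)$. Treat the last $m$ layers in the same way. The inserted factors cancel in $k(f)$. $\square$

## 3 Networks of Unrestricted Width: Lower Bounds

We first move small families of nearly orthogonal vectors. We then use such moves to decode lines over an arbitrarily large alphabet, and finally we iterate the decoding.

### 3.1 Transport of Nearly Orthogonal Vectors

**Lemma 3.1** *Let $T\ge2$ be an integer. Let $u_1,\dots,u_M\in E$ and $v_1,\dots,v_M\in E'$ be unit vectors in Euclidean spaces such that, for every $i$,*
$$\sum_{j\ne i}\langle u_i,u_j\rangle^4\le T^{-7},\qquad\sum_{j\ne i}\langle v_i,v_j\rangle^4\le T^{-7}.$$
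*There is a circuit on $E\oplus E'$, with $MT$ stages and scales $T^{-2}$ and $\infty$, that takes every $u_i$ to $v_i$ within $6/T$.*

**Proof:** Regard $E$ and $E'$ as orthogonal subspaces, and put $s=T^{-2}$. For $j\le M$ and $1\le l\le T$, let
$$\theta_l=\frac{l\pi}{2T},\qquad w_{jl}=v_j\cos\theta_l-u_j\sin\theta_l.$$
Let $R_{jl}$ apply a limiter of scale $s$ to the component along $w_{jl}$ and leave the orthogonal complement unchanged. Round $j$ applies $R_{j1},\dots,R_{jT}$. The circuit performs rounds $1,\dots,M$ and then projects onto $E'$. By (2.2), for all vectors $h,y$,
$$|R_{jl}(h)-y|^2\le|h-y|^2+T^4\langle y,w_{jl}\rangle^4.\tag{3.1}$$

Consider the input $u_i$. In the rounds $j<i$, use (3.1) with $y=u_i$, noting that $|\langle u_i,w_{jl}\rangle|\le|\langle u_i,u_j\rangle|$. The squared distance from $u_i$ stays at most $T\cdot T^4\cdot T^{-7}=T^{-2}$.

In round $i$, the map $R_{il}$ differs by at most $2s$ from the orthogonal projection onto $w_{il}^\perp$. These $T$ projections carry $u_i$ to $\cos^T(\pi/2T)\,v_i$, and $\cos^T(\pi/2T)\ge1-2/T$. After this round the distance from $v_i$ is therefore at most $1/T+2Ts+2/T=5/T$.

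In the remaining rounds, (3.1) with $y=v_i$ adds at most $T^{-2}$ to the squared distance. $\square$

### 3.2 Decoding Lines

Given $T$, fix a prime $p$ with $2T^7\le p\le4T^7$, and let $\mathbb F=\mathbb F_p$. For an $r\times2$ matrix $Y=(y_0,y_1)$ over $\mathbb F$, define the unit vector
$$\Lambda(Y)=p^{-1/2}\bigoplus_{\xi\in\mathbb F}e_{y_0+\xi y_1}.$$
These $p^{2r}$ vectors lie in dimension $p^{r+1}$. The next lemma moves them close to an orthonormal system. Neither the error nor the number of stages depends on $r$.

**Lemma 3.2** *For every $r\ge1$ there is a circuit that takes every $\Lambda(Y)$ to $e_Y$ within $8/T$, and another that takes every $e_Y$ to $\Lambda(Y)$ within $8/T$. Each has $p^4T$ stages, width at most $p^{2r+5}$, and scales $T^{-2}p^{-r}$ and $\infty$.*

**Proof:** We construct two linear isometries that reduce the problem to $2\times2$ matrices. Let $Q$ range over the $p^{2r}$ matrices of size $2\times r$.

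For $z\in\mathbb F^2$, put $\bar e_z=(e_z-p^{-2}\mathbf 1)/\sqrt{1-p^{-2}}$, where $\mathbf 1$ is the all-ones vector. Then
$$\langle\bar e_z,\bar e_{z'}\rangle=\frac{1_{z=z'}-p^{-2}}{1-p^{-2}}.$$
If $y\ne y'$, then $Q(y-y')$ is uniform on $\mathbb F^2$. Hence the vectors $p^{-r}\bigoplus_Q\bar e_{Qy}$, $y\in\mathbb F^r$, are orthonormal. Substituting them for the $e_y$ in each block gives an isometry $U$ with
$$U\Lambda(Y)=p^{-r}\bigoplus_Qu_{QY},\qquad u_{(z_0,z_1)}=p^{-1/2}\bigoplus_{\xi}\bar e_{z_0+\xi z_1}.\tag{3.2}$$

For distinct $2\times2$ matrices $Z,Z'$, write $Z-Z'=(\delta_0,\delta_1)$. The equation $\delta_0+\xi\delta_1=0$ has exactly one solution for $p(p^2-1)$ such differences, and none for the others. Accordingly, $\langle u_Z,u_{Z'}\rangle$ equals $1/(p+1)$ or $-1/(p^2-1)$. Thus
$$\sum_{Z'\ne Z}\langle u_Z,u_{Z'}\rangle^4\le\frac{p^3}{(p+1)^4}+\frac{p^4}{(p^2-1)^4}\le\frac2p\le T^{-7}.$$
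By Lemma 3.1, a circuit takes every $u_Z$ to $e_Z$ within $6/T$. Its parallel copies take (3.2) to
$$p^{-r}\bigoplus_Qe_{QY}\tag{3.3}$$
within $6/T$. The same holds in the reverse direction.

It remains to relate (3.3) to $e_Y$. Consider the characters $\chi_M(Z)=\exp(2\pi i\operatorname{tr}(MZ)/p)$ of the additive group of $2\times2$ matrices. Let $\Pi$ be the orthogonal projection onto the span of those with $M$ invertible. It is a real matrix, since this set of $M$ is closed under negation. We have
$$\langle\Pi e_Z,\Pi e_{Z'}\rangle=p^{-4}\sum_{M\ \mathrm{invertible}}\chi_M(Z-Z'),$$
$$\kappa^2:=|\Pi e_Z|^2=(1-p^{-1})(1-p^{-2})\ge1-2/p.$$

If $Y\ne Y'$ and $M$ is invertible, then $(Y-Y')M\ne0$. So $\operatorname{tr}(MQ(Y-Y'))$ is a nonzero linear function of $Q$, and $\chi_M(Q(Y-Y'))$ averages to zero over $Q$. It follows that
$$Ve_Y=p^{-r}\bigoplus_Q\kappa^{-1}\Pi e_{QY}$$
defines an isometry. Since $|\kappa^{-1}\Pi e_Z-e_Z|^2=2-2\kappa\le4/p$, the vector $Ve_Y$ is within $2/\sqrt p\le2/T$ of (3.3).

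The first circuit applies $U$, the parallel transport, and $V^T$. The second applies $V$, the reverse transport, and $U^T$. $\square$

### 3.3 Dependence on the Input Dimension

A polynomial is *multi-affine* if it has degree at most one in each variable. For a multi-affine polynomial $P$ in $t$ variables over $\mathbb F$, let
$$\Phi(P)=p^{-t/2}\bigoplus_{\xi\in\mathbb F^t}e_{P(\xi)}.\tag{3.4}$$
There are $p^{2^t}$ such unit vectors, and they lie in dimension $p^{t+1}$.

**Theorem 3.1** *For every sufficiently large $d$ there are unit vectors $x_1,\dots,x_N\in[0,1]^d$, with*
$$N\ge2^{\,d^{1/(8\log\log d)}},$$
*such that for every $y\in[-1/12,1/12]^N$ some normalized network satisfies $f(x_i)=y_i$ for all $i$. The same holds for networks with $k(f)\le1$ and depth at most $(\log d)^{30}$. In both cases the width is unrestricted.*

**Proof:** Let $t=\lceil\log d/(8\log\log d)\rceil$ and $T=1600t$. Then $(t+1)\log p=(t+1)(7\log t+O(1))\le\log d$ for large $d$. Take as points the vectors (3.4), padded with zeros. Their number $N=p^{2^t}$ satisfies the stated bound.

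For $0\le j\le t$ and $\xi=(\xi_{j+1},\dots,\xi_t)$, let $P_j(\xi)\in\mathbb F^{2^j}$ be the coefficient vector of $P$ in its first $j$ variables when the others are set to $\xi$. Put
$$\Phi_j(P)=p^{-(t-j)/2}\bigoplus_{\xi\in\mathbb F^{t-j}}e_{P_j(\xi)}.$$
Thus $\Phi_0(P)=\Phi(P)$ and $\Phi_t(P)=e_P$. Since $P$ is affine in $\xi_{j+1}$, we have $P_j(\xi_{j+1},\xi')=y_0+\xi_{j+1}y_1$, where $(y_0,y_1)=P_{j+1}(\xi')$. Hence
$$\Phi_j(P)=p^{-(t-j-1)/2}\bigoplus_{\xi'}\Lambda\big(P_{j+1}(\xi')\big).$$
Parallel copies of the first circuit in Lemma 3.2, with $r=2^j$, take $\Phi_j(P)$ to $\Phi_{j+1}(P)$ within $8/T$. Their composition takes $\Phi(P)$ to $e_P$ within $8t/T=1/200$. It has $tp^4T=O(t^{30})$ stages, and its finite scales have rational squares.

For $\rho\in[0,1]^N$, let $A_\rho$ have columns $\rho_PH_P$, with the balanced vectors $H_P$ of Section 2. Let $f_\rho$ be the network given by either part of Lemma 2.2. Then $f_\rho(\Phi(P))$ is continuous in $\rho$. It is at least $1/12$ when $\rho_P=0$ and at most $-1/12$ when $\rho_P=1$.

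The Poincaré–Miranda theorem states that a continuous map $[0,1]^N\to\mathbb R^N$ has a zero if each coordinate is nonnegative on one of its two corresponding faces and nonpositive on the other. Apply it to $\rho\mapsto(f_\rho(\Phi(P))-y_P)_P$. In case (b) the depth is $O(t^{30})$, which is at most $(\log d)^{30}$ for large $d$. $\square$

**Corollary 3.1** *Let $P_X$ be uniform on the points of Theorem 3.1. For every estimator $g$ based on $n\le N/2$ exact examples, each of the two families contains a target for which $P[I(g)>1/50]>1/8$.*

**Proof:** Choose the target values independently and uniformly from $\{\pm1/12\}$. Truncating $g$ to $[-1/12,1/12]$ does not increase the error and ensures $I(g)\le1/6$. At least half of the points are unobserved, so $E\,I(g)\ge1/24$. Hence $P[I(g)>1/50]\ge6(1/24-1/50)>1/8$ on average over the targets, and therefore for one of them. $\square$

### 3.4 Computing with Normalized Networks

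The networks of Theorem 3.1 are very large. Using both directions of Lemma 3.2, we can instead read the input one bit at a time.

A *permutation program* of length $\ell$ has a finite state set $\mathcal Z$ and an initial state. Each of its $\ell$ instructions reads a specified input bit and applies one of two specified permutations of $\mathcal Z$. It *computes* a function $g$ with values $\pm1$ if it always ends in the state $z_{g(x)}$, where $z_+\ne z_-$ are fixed. Barrington [4] showed that Boolean formulas of polynomial size have such programs of polynomial length with five states.

**Theorem 3.2** *Let $t,\ell\ge1$ and $J=(2t\ell)^{Ct}$, for a suitable constant $C$. There is an explicit map $\Psi$ from $\{0,1\}^{2^t}$ to the unit sphere in dimension at most $J$ with the following property. If a permutation program of length at most $\ell$ with state set $\mathcal Z$ computes $g$, then a normalized network of depth at most $J$ and width at most $|\mathcal Z|J$ satisfies*
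$$g(x)f(\Psi(x))\ge1/12\qquad\text{for all }x.$$

**Proof:** Let $T=6400t\ell$. Index the bits of $x$ by $\{0,1\}^t$, let $P_x$ be their multi-affine extension over $\mathbb F$, and put $\Psi(x)=\Phi(P_x)$.

A configuration consists of a state $z$ and a tuple $y=(y^0,\dots,y^t)$ of multi-affine polynomials. We represent it by
$$e_z\otimes p^{-t/2}\bigoplus_{\xi\in\mathbb F^t}e_{y(\xi)}.$$
A linear isometry maps $\Psi(x)$ to the configuration with the initial state and $y=(P_x,0,\dots,0)$.

Suppose that an instruction reads the bit with index $\alpha\in\{0,1\}^t$. Let $O_j$ add to $y^j$ the polynomial obtained from $y^{j-1}$ by setting $\xi_j=\alpha_j$. On each line parallel to the $j$th axis, write $y=y_0+\xi_jy_1$. Then $O_j$ acts on $Y=(y_0,y_1)$ by a fixed bijection, and the line contributes the block $p^{-(t-1)/2}\Lambda(Y)$.

We implement $O_j$ by taking $\Lambda(Y)$ to $e_Y$, permuting coordinates, and encoding again, using Lemma 3.2 with $r=t+1$. This is done in parallel for all lines, with a separate copy for every state. On an exact configuration, the copies for the other states receive and return zero. Hence the error is at most $16/T$. The same applies to $O_j^{-1}$.

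After $O_1,\dots,O_t$, the polynomial $y^t$ is the constant $P_x(\alpha)=x_\alpha$. Every block now contains this bit, so the instruction can be carried out by a permutation of coordinates. We then clear $y^1,\dots,y^t$ by applying $O_t^{-1},\dots,O_1^{-1}$, as in reversible computation [7]. Altogether, the circuit takes $\Psi(x)$ to the configuration $(z_{g(x)};P_x,0,\dots,0)$ within $32t\ell/T=1/200$.

Let $A$ be block diagonal with respect to $\xi$. In each block it sends $e_{z_-}\otimes e_{(\omega,0,\dots,0)}$ to $p^{t/2}H_\omega$, for $\omega\in\mathbb F$, and all other basis vectors to zero. It has $m\le2p^{t+1}$ rows and norm $\sqrt m$. The image of the final configuration is zero if $g(x)=1$ and balanced otherwise.

Apply Lemma 2.2(a) with $S\le4t\ell p^4T$, $q=T^4p^{3t+1}$, $K=4000t\ell p^4T$ and $D_0\le|\mathcal Z|p^{O(t)}$. Since $p=(2t\ell)^{O(1)}$, the size bounds follow. $\square$

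**Corollary 3.2** *For large $d$, normalized networks on $\mathbb R^d$ of depth at most $d$ and unrestricted width have*
$$\mathrm{cap}_{1/12}\ge2^{2^{c\sqrt{\log d}}}.$$

**Proof:** Every function of $\nu=2^t$ bits has a permutation program of length $2\nu+1$. Copy the bits into the state by exclusive or, flip an answer bit according to the function, and erase the copy. Thus $J=2^{O(t^2)}$, and the $2^\nu$ points $\Psi(x)$ are shattered. $\square$

**Corollary 3.3** *Assume that there is a pseudorandom family of Boolean functions on $\nu$ bits, with formulas of size $\nu^{O(1)}$, that no algorithm running in time $2^{(\log\nu)^{O(1)}}$ distinguishes from random functions with constant advantage. Then no algorithm running in time $2^{(\log w)^{O(1)}}$ PAC learns $\operatorname{sign}f$ from sign labels, with $\epsilon=\delta=1/4$, for all normalized networks with at most $w$ weights and all distributions on $\mathbb B$ under which $|f|\ge1/12$. This holds for arbitrary hypotheses that can be evaluated within that time.*

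**Proof:** We use the standard reduction from cryptography to learning (see [11]). By Barrington's theorem and Theorem 3.2, each function $g$ in the family equals $\operatorname{sign}f\circ\Psi$, with margin $1/12$ and $w=2^{O(\log^2\nu)}$. The map $\Psi$ does not depend on $g$ and is computable in quasi-polynomial time.

Give the learner the pairs $(\Psi(x),g(x))$ for uniform $x$, and test it on a fresh point. It is correct with probability at least $9/16$. For a random function this probability is $1/2+o(1)$, because only $o(2^\nu)$ points were observed. This contradicts the assumption. $\square$

The construction of Naor and Reingold [12] gives standard candidates for such a family.

## 4 Networks of Bounded Width

Let $\mathcal F(D,k)$ be the family of networks of any depth, with width at most $D$ and $k(f)\le k$. The biases and the individual norms are unrestricted. By scaling its signals down, such a network can pass them through arbitrarily many weakly nonlinear layers, so counting weights gives no bound.

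### 4.1 A Bound Independent of the Depth

**Theorem 4.1** *Let $k\ge1$, $0<\epsilon,\delta<1$, and $H=D^3(k/\epsilon)^6\log(2Dk/\epsilon)$. Then*
$$\mathrm{cap}_\epsilon(\mathcal F(D,k))\le CH.$$
*Moreover, given $n\ge C\epsilon^{-2}(H+\log(1/\delta))$ examples, there is an estimator $g$ such that, for every $P_X$ and every measurable target with range $[0,1]$,*
$$P\Big[I(g)-\inf_{f\in\mathcal F(D,k)}I(f)>\epsilon\Big]<\delta.$$

The proof samples layers at random. The device of charging the sampling variance to the loss of squared norm is taken from Shamir [15], who uses it to sample units within a layer.

**Proof:** Fix $0<\alpha\le1$. We construct a finite set of functions, with logarithmic size $O(D^3\alpha^{-6}\log(2D/\alpha))$, that approximates every $F=(f-f(0))/k$ within $\alpha$ in $L^2(P_X)$, for every $P_X$.

Pad all layers to dimension $D$. We may assume that no $W_j$ is zero. Put $\lambda_j=\|W_1\|\cdots\|W_j\|$ and $g_j(x)=(h_j(x)-h_j(0))/\lambda_j$, with $g_0(x)=x$. Then $F=v^Tg_L$ with $|v|\le1$. The vector $g_j$ is obtained from $g_{j-1}$ by a matrix of norm one followed by coordinate maps
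$$\phi(z)=z-\int_0^z\tanh^2\big(\lambda_j(u+b)\big)\,du,\tag{4.1}$$
where $b$ depends on the unit. All these vectors lie in the unit ball.

*Step 1: the total nonlinearity is bounded.* Since $\operatorname{sech}^2$ is even and decreases away from zero, $|\phi(z)|\le(2/\lambda_j)\tanh(\lambda_j|z|/2)$. By (2.3), $\phi(z)^2\le z^2/(1+\lambda_j^2z^2/6)$. This bound is increasing and concave in $z^2$, so
$$|g_j|^2\le\frac{|g_{j-1}|^2}{1+\lambda_j^2|g_{j-1}|^2/(6D)}.$$
Taking reciprocals and summing gives $|g_L|^2\le6D/\sum_j\lambda_j^2$. Hence either the zero function approximates $F$, or
$$\sum_j\lambda_j^2\le\Theta:=6D/\alpha^2.\tag{4.2}$$
We assume the latter.

*Step 2: units with large offsets are nearly linear.* Let $R=12/\alpha$. In every unit with $|b|>R$, replace $\phi(z)$ by $(1-\theta)z$, where $\theta=\tanh^2(\lambda_jb)$. By concavity of $\tanh$ on $[0,\infty)$, the ratio $\tanh(\lambda_j(u+b))/\tanh(\lambda_jb)$ is within $1/R$ of one for $|u|\le1$. Thus, for $|z|\le1$,
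$$|\phi(z)-(1-\theta)z|\le3\theta|z|/R,\qquad z^2-\phi(z)^2\ge z(z-\phi(z))\ge\theta z^2/4.$$
By convexity of the square, for every $z'$,
$$\big((1-\theta)z'-\phi(z)\big)^2\le(1-\theta)(z'-z)^2+\frac{9\theta z^2}{R^2}\le(z'-z)^2+\frac{36}{R^2}\big(z^2-\phi(z)^2\big).$$
The other units are 1-Lipschitz. The sum of $z^2-\phi(z)^2$ over the units of the original network telescopes to at most one. So the output changes by at most $6/R=\alpha/2$.

Absorb the factors $1-\theta$ into the matrices. The coordinate maps of layer $j$ now have the form $z-r(z)$, where $r$ is zero or the integral in (4.1) with $|b|\le R$. On $[-1,1]$ we have $0\le r'\le\min(1,\kappa_j)$, where $\kappa_j=(R+1)^2\lambda_j^2$.

*Step 3: most layers can be removed.* Let $\eta=\alpha^2/100$ and $\pi_j=\min(1,\kappa_j/\eta)$. Independently for each layer, use the maps $z-r(z)/\pi_j$ with probability $\pi_j$, and the identity otherwise. All these maps fix zero and are 1-Lipschitz on $[-1,1]$.

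Fix $x$, and condition on the vector $z$ entering the coordinate maps of layer $j$ in the random network. The output has mean $z-r(z)$. Its variance $V_j$ is zero if $\pi_j=1$, and otherwise
$$V_j\le|r(z)|^2/\pi_j\le\eta\langle z,r(z)\rangle\le\eta\big(|z|^2-|z-r(z)|^2\big).$$
The expected squared norm therefore drops by at least $(\eta^{-1}-1)EV_j$ in this layer, and so $\sum_jEV_j\le2\eta$. The mean squared distance from the network of Step 2 grows by at most $EV_j$ in layer $j$. It is thus at most $2\eta$ at the output.

By (4.2), the expected number of retained layers is at most $(R+1)^2\Theta/\eta=O(D/\alpha^6)$. Integrate over $x$ and apply Markov's inequality twice. Some realization retains at most $M=O(D/\alpha^6)$ layers and has additional $L^2(P_X)$ error at most $\sqrt{6\eta}<\alpha/4$. The linear maps between retained layers merge into matrices of norm at most one.

*Step 4: discretization.* Each remaining coordinate map has the form
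$$z-\beta\int_0^z\Big(\int_0^{u+b}\operatorname{sech}^2(\lambda w)\,dw\Big)^2du,\qquad0\le\beta\le\Theta,\quad0\le\lambda\le\sqrt\Theta,\quad|b|\le R,$$
where $\beta$ is zero or $\lambda_j^2/\pi_j$. On $[-1,1]$ this expression is Lipschitz in $(\beta,\lambda,b)$, with a constant polynomial in $D/\alpha$.

Let $\tau=\alpha/(8(M+1))$. The coordinate maps of this form that are 1-Lipschitz on $[-1,1]$ contain a uniform $\tau/\sqrt D$-net of size $(2D/\alpha)^{O(1)}$. The matrices of norm at most one contain a $\tau$-net of size at most $(3/\tau)^{D^2}$, and the output vectors contain one of size at most $(3/\tau)^D$. Rounding to these nets adds error at most $(2M+1)\tau\le\alpha/4$. The logarithm of the number of rounded networks is $O(MD^2\log(2D/\alpha))$, as required.

*Conclusion.* Take $\alpha=\epsilon/(8k)$. Multiply the rounded functions by $k$, and add constants from an $\epsilon/8$-net of $[-k,k+1]$. This gives a set $\mathcal G$ with $\log|\mathcal G|=O(H)$. It approximates within $\epsilon/4$ every network in the family with $f(0)\in[-k,k+1]$.

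Suppose that $N$ points are shattered with margin $\epsilon$, and let $P_X$ be uniform on them. A network realizing a nonconstant sign pattern has $|f(0)|\le k$. Its approximant in $\mathcal G$ has the wrong sign on at most $N/16$ points. A Hamming ball of this radius has at most $2^{N/2}$ elements. So $2^N-2\le|\mathcal G|2^{N/2}$, and $N=O(H)$.

For the estimator, truncate the members of $\mathcal G$ to $[0,1]$ and minimize the empirical error. Truncation does not increase $I$. Moving $f(0)$ to the nearest point of $[-k,k+1]$ does not change the truncation of $f$. Hoeffding's inequality and a union bound over $\mathcal G$ complete the proof. $\square$

For fixed $D,k,\epsilon$ this estimator runs in time linear in $n$, but with a constant exponential in $H$.

### 4.2 A Quadratic Lower Bound

**Theorem 4.2** *For large $D$, normalized networks of width and depth at most $D$ have $\mathrm{cap}_{1/12}\ge cD^2$ on inputs of dimension $D$.*

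**Proof:** Let $m$ be the largest power of four with $10^{12}m\le D$. There are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ [8]. Take $\mathcal B_0,\dots,\mathcal B_S$ among them, where $S=\lfloor10^{-12}m\rfloor$. We shatter the $Sm$ vectors in $\mathcal B_1,\dots,\mathcal B_S$.

Given their labels, let stage $j$ act in the basis $\mathcal B_j$. It uses scale $10^{-3}$ along positively labeled vectors and scale $10^3$ along negatively labeled ones.

Consider $x\in\mathcal B_j$. By (2.2), the stages other than $j$ add in total at most $S\cdot m\cdot m^{-2}\cdot10^6\le10^{-6}$ to the squared distance from $x$. If $x$ is negative, stage $j$ adds at most $10^{-6}$ more, so the output is within $1/200$ of $x$. If $x$ is positive, the signal enters stage $j$ within $10^{-3}$ of $x$ and leaves it with norm at most $3\cdot10^{-3}$. The output is then within $1/200$ of zero.

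Let $A$ have the $2m$ rows $\pm\sqrt m\,u^T$, $u\in\mathcal B_0$. Then $\|A\|=\sqrt{2m}$, and $Ax$ is balanced for each of our points. Apply Lemma 2.2(a) with $q=K=10^6$. $\square$

## 5 Conclusions

We asked whether the smoothness certified by the spectral norms of a sigmoidal network permits learning from polynomially many examples under arbitrary distributions. At fixed Lipschitz bound and sufficiently small fixed accuracy, we obtained the following answers:

- with unrestricted width, no bound polynomial or quasi-polynomial in the input dimension is possible, even if it may depend in the same way on the depth;
- with width $D$, a sample of size $O(D^3\log D)$ suffices at every depth, and the capacity is $\Omega(D^2)$; and
- under the assumption of Corollary 3.3, neither spectral normalization nor a constant margin makes classification computationally easy.

Two gaps remain. The lower bound of Theorem 3.1 is below the sample size $2^{O(d)}$ of the nearest neighbor rule, so we have not shown that this rule is optimal for the class. The exponent of the width is determined only to lie between two and three. The hard distributions are also highly structured, and it remains open which conditions on the distribution restore a sample size polynomial in $d$.
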